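\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[textwidth=6in,textheight=8.5in,centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\N{\mathcal{N}}
\def\HH{\mathcal{H}}
\def\CT{\mathrm{CT}}
\def\KL{\mathrm{KL}}
\def\eps{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}

\begin{document}
\title{Importance Sampling Squared with a Poor Proposal:
Optimal Sequential Choice of the Number of Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Importance sampling squared (IS$^2$) weights draws from a proposal density by
unbiased estimates of an intractable likelihood. Its standard tuning estimates
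the log-likelihood equally precisely at every draw. The computing time is then
proportional to $V$, the second moment of the normalized exact weights. We ask
how this time grows with $V$ when particles may be added to a draw sequentially
and the weights must stay unbiased. Under the usual Gaussian model for the
log-likelihood error, and with no overhead cost, the best rule needs time at most
$(2+o(1))V/(\log V)^2$ for every posterior and proposal, against $eV$ for the
standard rule. The constant 2 is sharp, and we also find the sharp constants for
any overhead and for lognormal weights. When the largest weight is of order $V$,
we determine the optimal time for each posterior and proposal up to a constant
factor. For a diffuse proposal in $d$ dimensions it is bounded if $d\le3$, of
order $\log V\log\log V$ if $d=4$, and of order $V^{1-4/d}$ if $d\ge5$. These
last upper bounds do not need the Gaussian model. For a regular panel of $n$
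individuals, with the prior as the proposal, they lower the cost from
$n^{2+d/2}$ to $n^{\max(2,d/2)}$, with logarithmic factors when $d=4$.
\end{abstract}

\section{Introduction}
In many latent variable models the likelihood cannot be evaluated, but a
simulation with $N$ particles estimates it without bias. The IS$^2$ method of
\cite{TSPK} draws parameters independently from a proposal density and puts these
estimates in the importance weights. It delivers posterior expectations, an
unbiased estimate of the marginal likelihood, and standard errors for both.

Two things make IS$^2$ expensive: the noise in the likelihood estimates and the
mismatch between the proposal and the posterior. The mismatch is measured by the
second moment $V$ of the normalized exact weights \citep[see also][]{Agapiou}.
Building on \cite{Pitt} and \cite{Doucet}, \cite{TSPK} choose $N$ so that the
log-likelihood estimate has the same variance $\sigma^2$ at every draw. They show
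that the best $\sigma^2$ tends to a positive limit as $V$ grows. The two costs
therefore multiply, and a proposal that is a thousand times worse requires a
thousand times more particles in total.

This article asks whether the costs have to multiply. When the proposal is poor,
most draws have a log weight far below that of the few draws that matter. A gap
of size $\Delta$ can be detected with a log-likelihood estimate whose variance is
of order $\Delta^2$, and such an estimate is cheap. It is useless as a weight,
because it would inflate the variance by a factor exponential in $\Delta^2$. It
can, however, decide whether to buy more particles. We look for the least
computing time among all sequential rules that keep the weights unbiased.

We show that the costs never have to multiply. With no overhead cost, one
screening rule improves on optimally tuned IS$^2$ by a factor of at least
$(e/2-o(1))(\log V)^2$, whatever the posterior and the proposal, and no rule
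guarantees more (Theorem~\ref{th:sharp}). The gain is much larger when the
proposal is poor because it is too wide. Theorem~\ref{th:order} gives the order
of the optimal time in terms of the distribution of the log weights. It implies
that there is a critical dimension, equal to four, below which the computing time
stays bounded however diffuse the proposal is. Table~\ref{tab:summary} collects
these results. Theorem~\ref{th:panel} obtains the same upper bounds for panel
data, without any Gaussian approximation.

\begin{table}[h]
\centering
\caption{Computing time as $V\to\infty$, with no overhead cost. The unit is the
cost of one log-likelihood estimate with variance 1. The symbol $\asymp$ means
equality up to constant factors.}\label{tab:summary}
\medskip
\begin{tabular}{lcl}
\hline\hline
 & Best constant $\sigma^2$ & Best sequential rule\\
\hline
Worst case & $eV$ & $\sim 2V/(\log V)^2$\\
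Lognormal weights & $eV$ & $\sim \frac12V/(\log V)^2$\\
Diffuse proposal, $d\ge5$ & $eV$ & $\asymp V^{1-4/d}$\\
Diffuse proposal, $d=4$ & $eV$ & $\asymp\log V\log\log V$\\
Diffuse proposal, $d\le3$ & $eV$ & $\asymp1$\\
\hline\hline
\end{tabular}
\end{table}

Our methods belong to an established family. Abandoning unpromising draws at
random and reweighting the survivors is the basis of Russian roulette and of
rejection control \citep{LCW}. The closest work is the lazy ABC method of
\cite{Prangle}, who applies this idea to random importance weights and optimizes
the continuation probability for a given preliminary statistic. \cite{PWB}
optimize the allocation of effort between given cheap and expensive simulators,
and \cite{Llorente} optimize the proposal for given noise. \cite{Korattikara} and
\cite{ChenG} use sequential tests within samplers and accept a small bias. To our
knowledge, earlier work neither finds how the attainable gain grows with $V$ nor
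bounds it over all sequential rules. The SMC$^2$ method of \cite{Chopin} treats a
poor proposal by moving the draws. That remedy is outside our comparison, which
keeps the proposal fixed and the weighted draws independent.

The proofs use ideas from sequential analysis. Our first screen is a sequential
probability ratio test \citep{Wald}, used as in the search for a rare population
\citep{Lai,CK}. Correcting for an unknown pass probability by counting repeated
trials is a standard device \citep[see, e.g.,][]{Naderiparizi}. The entropy term
in Theorem~\ref{th:order} is the analogue of the gap entropy for best arm
identification \citep{ChenLi,CLQ}, and Lemma~\ref{lem:scales} is a version of an
argument that goes back to \cite{Farrell}.

\section{Estimated weights and computing time}\label{sec:model}
Let $p(\theta)$ be the prior, $p(y|\theta)$ the likelihood, $p(y)$ the marginal
likelihood, $\pi$ the posterior and $g$ the proposal. We assume that the
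normalized weight $w(\theta)=\pi(\theta)/g(\theta)$ is positive. Write
$\ell=\log w$, and let $F$ be the distribution of $\ell(\theta)$ when
$\theta\sim g$. Then
\[
\E_F(w)=1,\qquad V:=\E_F(w^2),
\]
and we assume that $V$ is finite. In the notation of \cite{TSPK}, $V=1+v$.
Dividing the weights by $p(y)$ is a notational convenience.
Section~\ref{sec:tuning} explains what must be known in practice.

\cite{TSPK} model the error of a log-likelihood estimate with $N$ particles as
$\N(-\gamma^2/(2N),\gamma^2/N)$, and treat $N$ as a real number. They charge
$\tau_0$ for setting up the simulation at $\theta$ and $\tau_1$ for each
particle. We take $\gamma^2$ to be constant, use $\tau_1\gamma^2$ as the unit of
time, and call $t=N/\gamma^2$ the precision.

\begin{assumption}\label{ass:gauss}
Each draw $\theta$ has an overhead cost $c=\tau_0/(\tau_1\gamma^2)\ge0$. For any
$t>0$, a batch of precision $t$ costs $t$ and returns $\wt w=w(\theta)e^z$, where
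$z\sim\N(-1/(2t),1/t)$ conditionally on everything generated earlier.
\end{assumption}

A batch thus gives an unbiased estimate $\wt w$ of $w$. Equivalently, it gives a
\emph{reading} $Y=\log\wt w+1/(2t)\sim\N(\ell,1/t)$.

A \emph{sequential rule} buys batches one at a time at a given draw. It chooses
each precision, and decides when to stop, from the earlier readings and
independent random numbers. It stops almost surely for every $\ell$ and returns a
real number $W$. The rule may be designed with full knowledge of $F$, but it sees
$\theta$ only through the readings. Any knowledge of where the good values of
$\theta$ lie is regarded as already built into $g$. Let $\tau$ be the total
precision bought, and define
\[
m(\ell)=\E_\ell(W^2),\quad T(\ell)=\E_\ell(\tau),\quad
S=\E_F\,m(\ell),\quad \ov T=\E_F\,T(\ell).
\]
We call the rule \emph{unbiased} if $\E_\ell(W)=e^\ell$ for all real $\ell$ and
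$m$ is finite and continuous. Continuity is used only for the Cram\'er--Rao
inequality in Lemma~\ref{lem:kl}(ii).

Applying an unbiased rule independently to $M$ draws gives i.i.d.\ pairs
$(\theta_j,W_j)$ with $\E(W_j|\theta_j)=w(\theta_j)$. The IS$^2$ estimators and
their standard errors are then computed as usual. The marginal likelihood
estimate is unbiased, with relative variance $(S-1)/M$. The self-normalized
estimate of $\E_\pi(\varphi)$ has asymptotic variance at most
$\sup|\varphi-\E_\pi(\varphi)|^2S/M$. The effective sample size is $M/S$, so the
computing time per effective draw is
\begin{equation}\label{eq:CT}
\CT=S\,(c+\ov T).
\end{equation}
Let $\CT^*(F)$ be the infimum of \eqref{eq:CT} over all unbiased rules.

A single batch of precision $1/\sigma^2$ has $\CT=Ve^{\sigma^2}(c+1/\sigma^2)$.
This is $V$ times the criterion of \cite{TSPK}. When $c=0$, its minimum is $eV$.

\section{The sequential IS$^2$ method}

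\subsection{Screening for an arbitrary proposal}
Choose $\ell_0<\ell_1$, with gap $\Delta=\ell_1-\ell_0>1$, such that
\begin{equation}\label{eq:gap}
F(\ell>\ell_0)\le\Delta^{-4},\qquad
\E_F(w^2;\ \ell<\ell_1)\le V\Delta^{-9}.
\end{equation}
Nearly all draws then lie below $\ell_0$, while nearly all of the second moment
comes from above $\ell_1$. A poor proposal always leaves such a gap. Put
$\lambda=\log V$. Since $\E_F(w)=1$, the two left sides in \eqref{eq:gap} are at
most $e^{-\ell_0}$ and $e^{\ell_1}$. Hence, for large $V$ and every $F$, we may
take
\begin{equation}\label{eq:universal}
\ell_0=4\log\lambda,\qquad \ell_1=\lambda-9\log\lambda .
\end{equation}

Set $\mu=(\ell_0+\ell_1)/2$, $J=\lceil\Delta^3\rceil$, $r=\lceil\Delta\rceil$ and
$\eps=\Delta^{-4}$, and let $x>0$ be a tuning constant. The \emph{screen} works
as follows. With probability $\eps$ it passes the draw at once. Otherwise it
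takes readings $Y_1,Y_2,\dots$ of precision $1/J$, and fails the draw as soon as
\begin{equation}\label{eq:walk}
\frac1J\sum_{i=1}^j(Y_i-\mu)\le-\frac x\Delta .
\end{equation}
If this has not happened after $J$ readings, the draw passes.

\begin{alg}[IS$^2$ with one screen]\label{alg:one}
For each draw $\theta\sim g$:
\begin{enumerate}
\item Run the screen. If the draw fails, return $W=0$.
\item Take a new reading $Y$ of precision 1. Set $q=1$ if $Y\ge\mu$ and $q=\eps$
otherwise. With probability $1-q$, return $W=0$.
\item Repeat the screen independently until it has passed $r$ more times, and let
$G$ be the number of repetitions. Obtain $\wt w$ from a new batch of precision
$r$, and return $W=\wt w\,G/(rq)$.
\end{enumerate}
\end{alg}

The factor $G/r$ is unbiased for the reciprocal of the pass probability. Hence
$W$ is nonnegative and unbiased whenever $\wt w$ is, even if the readings are not
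Gaussian. Step~2 ensures that the expensive Step~3 is rarely run on draws that do
not matter.

Define
\[
\Phi(\kappa)=\inf_{x>0}\frac{\kappa+2x}{1-e^{-x}},\qquad\kappa\ge0 .
\]
Then $\Phi(0)=2$, and $\Phi(\kappa)/\kappa\to1$ as $\kappa\to\infty$.
Theorem~\ref{th:sharp} shows that Algorithm~\ref{alg:one} is optimal, including
the constant. All proofs are given in the Appendix.

\begin{theorem}\label{th:sharp}
Suppose that Assumption~\ref{ass:gauss} holds, and let $\lambda=\log V$. The
following hold as $V\to\infty$, uniformly in $c\ge0$.
\begin{itemize}
\item[(i)] Over all $F$ with $\E_F(w)=1$ and $\E_F(w^2)=V$,
\[
\sup_F\CT^*(F)=(1+o(1))\,\frac{V}{\lambda^2}\,\Phi(c\lambda^2).
\]
Algorithm~\ref{alg:one}, with \eqref{eq:universal} and with $x$ depending only on
$V$ and $c$, attains this bound for all such $F$ simultaneously.
\item[(ii)] If $F=\N(-\lambda/2,\lambda)$, then
\[
\CT^*(F)=(1+o(1))\,\frac{V}{4\lambda^2}\,\Phi(4c\lambda^2).
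\]
\end{itemize}
\end{theorem}

The lower bounds allow negative weights. Part~(ii) covers a Gaussian posterior
and a Gaussian proposal with the right covariance but the wrong mean. For fixed
$c>0$, both expressions equal $(1+o(1))cV$. This is the time that importance
sampling would take if paying the overhead revealed the exact likelihood.

\subsection{Screening in stages when the weights are bounded}
If the proposal is too wide, the gaps between log weights vary over many orders
of magnitude. Each draw should then be tested at the scale of its own gap.

\begin{assumption}\label{ass:bounded}
There is a number $\ell^+$ such that $\ell(\theta)\le\ell^+$ for all $\theta$ and
$e^{\ell^+}\le AV$, where $A$ is a constant.
\end{assumption}

Note that $V\le e^{\ell^+}$ automatically. Call $D=\ell^+-\ell$ the
\emph{deficit} of a draw, and say that the draw is at \emph{level} $k\ge0$ if
$2^k\le1+D<2^{k+1}$. Let $F_k$ be the probability of level $k$, and define
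\begin{equation}\label{eq:H}
H_k=4^{-k}F_k,\qquad H=\sum_{k\ge0}H_k,\qquad
\HH=\sum_{k:\,H_k>0}H_k\log\frac{eH}{H_k}.
\end{equation}
Thus $H$ is within a factor 4 of $\E_F(1+D)^{-2}$, and $\HH/H-1$ is the entropy
of the distribution $(H_k/H)$. Let $K$ be the least integer $K\ge0$ with
$4^{-K}\le H$. For $0\le k\le K$, set
\begin{equation}\label{eq:eps}
\eps_k=\frac1{128}\Big(4^{-(K-k)}+\sum_{j\ge0}\frac{H_j}H\,4^{-|j-k|}\Big),
\qquad n_k=\lceil8\log(1/\eps_k)\rceil .
\end{equation}

The next algorithm needs only the following property of the estimates.

\begin{assumption}\label{ass:coarse}
There is a constant $C_0$ such that, at every $\theta$, we can generate
independent copies of
\begin{itemize}
\item[(i)] an estimate $\wt w\ge0$ with $\E(\wt w)=w$ and
$\E(\wt w^2)\le C_0w^2$, at cost at most $C_0$;
\item[(ii)] for each $0\le k\le K$, an estimate $\wh D_k$ with
$\P\{|\wh D_k-D|\le(2^k+D)/8\}\ge3/4$, at cost at most $C_04^{-k}$.
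\end{itemize}
\end{assumption}

Assumption~\ref{ass:gauss} implies Assumption~\ref{ass:coarse} with $C_0=256$.
For (i), use a batch of precision 1. For (ii), take $\wh D_k=\ell^+-Y$, where $Y$
has precision $256\cdot4^{-k}$, and apply Chebyshev's inequality.

\begin{alg}[IS$^2$ with staged screening]\label{alg:stages}
For each draw $\theta\sim g$, set $Q=1$.
\begin{enumerate}
\item For $k=K,K-1,\dots,0$, compute a median of $n_k$ new copies of $1+\wh D_k$,
and flag the draw if it exceeds $2^{k-1}$. If the draw is flagged, return $W=0$
with probability $31/32$, and otherwise multiply $Q$ by $32$.
\item Generate a new $\wt w$ and return $W=Q\,\wt w$.
\end{enumerate}
\end{alg}

\begin{proposition}\label{prop:stages}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:coarse},
Algorithm~\ref{alg:stages} returns a nonnegative unbiased weight. Averaged over
$\theta\sim g$, its second moment is at most $CAV$ and its expected cost, apart
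from the overhead, is at most $C\HH$. The constant $C$ depends only on $C_0$.
\end{proposition}

No rule does better by more than a constant factor, even if it is designed for
the particular posterior and proposal.

\begin{theorem}\label{th:order}
Under Assumptions~\ref{ass:gauss} and~\ref{ass:bounded}, there is a constant
$C_A$, depending only on $A$, such that
\[
C_A^{-1}\,V(c+\HH)\le\CT^*(F)\le C_A\,V(c+\HH).
\]
\end{theorem}

\subsection{The effect of the dimension}
Let $\ell_{\max}=\sup_\theta\ell(\theta)$. We say that the proposal is
\emph{diffuse}, with dimension $d>0$ and range $U$, if for a constant $B\ge1$
\begin{equation}\label{eq:volume}
B^{-1}(u/U)^{d/2}\le F(\ell_{\max}-\ell\le u)\le B(u/U)^{d/2},
\qquad1\le u\le U .
\end{equation}
For example, if $\pi=\N(0,I_d)$ and $g=\N(0,R^2I_d)$, then $\ell_{\max}-\ell$ is
distributed as $(R^2-1)\chi^2_d/2$. So \eqref{eq:volume} holds with $U=R^2-1$.
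The condition concerns only the probabilities of level sets, and it allows
several modes.

\begin{corollary}\label{cor:dim}
Suppose that Assumption~\ref{ass:gauss} and \eqref{eq:volume} hold. As
$U\to\infty$, we have $V\asymp U^{d/2}$ and
\[
\CT^*(F)\asymp cV+
\begin{cases}
1,&d<4,\\
\log V\,\log\log V,&d=4,\\
V^{1-4/d},&d>4,
\end{cases}
\]
with constants depending only on $d$ and $B$.
\end{corollary}

The Gaussian example explains the number four. A draw at distance $|\theta|$ from
the mode has a deficit of order $|\theta|^2$, so discarding it costs about
$|\theta|^{-4}$. The cost per effective draw is then roughly
$\int_{|\theta|\le R}(1+|\theta|)^{-4}d\theta$, which stays bounded exactly when
$d<4$. When $d=4$, all of the roughly $\log U$ scales cost the same. A good draw
must survive a test at each of them, and this produces the factor $\log\log V$.

\section{Practical guidelines for tuning the screens}\label{sec:tuning}
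Both algorithms are unbiased for any choice of their thresholds. Poor tuning
therefore affects efficiency but not validity. As with $\gamma^2$ in standard
IS$^2$, the thresholds can be set from a separate pilot run. Its cost does not
grow with $M$ and is not included in \eqref{eq:CT}.

With unnormalized weights, $\ell_0$ and $\ell_1$ must be shifted by $\log p(y)$.
It is enough to know $\log p(y)$ and $\log V$ to within $o(\log V)$. Raising
$\ell_0$ and lowering $\ell_1$ by the possible error preserves \eqref{eq:gap} and
changes $\Delta$ only by a factor $1+o(1)$. The constant $x$ should nearly
minimize $(c\Delta^2+2x)/(1-e^{-x})$. A draw with $\ell=\ell_1$ passes with
probability about $1-e^{-x}$. When the overhead is small it therefore pays to
lose most such draws in exchange for a cheaper screen.

Algorithm~\ref{alg:stages} does not involve $p(y)$, since the deficit is a
difference of log weights. It needs the largest unnormalized log weight to within
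a constant. The numbers $H_k$ may be replaced throughout by summable upper
bounds. Proposition~\ref{prop:stages} then holds, with the same proof, with $\HH$
computed from those bounds. Under \eqref{eq:volume}, suitable bounds depend only
on $d$, $U$ and $B$.

The numerical constants in both algorithms were chosen to keep the proofs short.
They should not be read as recommendations for moderate $V$.

\section{Application to panel data}
Assumption~\ref{ass:gauss} cannot describe arbitrarily cheap estimates of a panel
likelihood, because the usual estimator spends at least one particle on each
individual. This section removes that idealization by also subsampling the
individuals.

There are $n$ individuals, and $p(y|\theta)=\prod_{i=1}^np_i(y_i|\theta)$. A
particle for individual $i$ returns an independent nonnegative weight $\omega_i$
with mean $p_i(y_i|\theta)$. Let $\wh p_{N,i}(y_i|\theta)$ be the average of $N$
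such weights. We charge one unit for each particle and one for each draw of
$\theta$. The computing time is again $S$ times the expected cost per draw.

\begin{assumption}\label{ass:panel}
The following hold with a constant $B\ge1$ that does not depend on $n$.
\begin{itemize}
\item[(i)] For all $i$ and $\theta$, $B^{-1}\le p_i(y_i|\theta)\le B$ and
$\omega_i$ has variance at most $B$.
\item[(ii)] The proposal is the prior, and \eqref{eq:volume} holds with $U=n$.
\item[(iii)] We know a point $\wh\theta$ with
$\log p(y|\wh\theta)\ge\sup_\theta\log p(y|\theta)-B$. For all $\theta$, the
differences $\xi_i=\log p_i(y_i|\wh\theta)-\log p_i(y_i|\theta)$ satisfy
$\sum_i\xi_i^2\le B(1+|\sum_i\xi_i|)$.
\end{itemize}
\end{assumption}

Part (i) follows from the assumption that \cite{TSPK} use for their large sample
results. Parts (ii) and (iii) hold in the following regular setting. The
parameter space is a compact convex body in $\mathbb R^d$, and the prior density
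is bounded above and away from zero. The functions $\log p_i(y_i|\cdot)$ are
uniformly Lipschitz. Finally, $\wh\theta$ maximizes the likelihood, and
$\log p(y|\wh\theta)-\log p(y|\theta)\asymp n|\theta-\wh\theta|^2$.

Take $\ell^+=\ell(\wh\theta)+B$, so that $D=B+\sum_i\xi_i$. For stage $k$, put
$s=\lceil C_1n2^{-k}\rceil$, where $C_1\ge1$ is a constant. Sample individuals
$i_1,\dots,i_s$ uniformly with replacement, give each of them $s$ new particles
at $\theta$ and $s$ at $\wh\theta$, and set
\begin{equation}\label{eq:Dhat}
\wh D_k=B+\frac ns\sum_{j=1}^s\Big\{
\psi\big(\wh p_{s,i_j}(y_{i_j}|\wh\theta)\big)
-\psi\big(\wh p_{s,i_j}(y_{i_j}|\theta)\big)\Big\},
\end{equation}
where $\psi(u)=\log\max\{u,1/(2B)\}$. For $\wt w$, use the ordinary IS$^2$ weight
with $N=n$.

\begin{theorem}\label{th:panel}
Suppose that Assumption~\ref{ass:panel} holds, and that $C_1$ is large enough in
terms of $B$. Then Algorithm~\ref{alg:stages}, run with \eqref{eq:Dhat}, returns
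nonnegative unbiased weights. Its computing time is
\[
O(n^2)\ \text{ if }d<4,\qquad
O(n^2\log n\log\log n)\ \text{ if }d=4,\qquad
O(n^{d/2})\ \text{ if }d>4 .
\]
\end{theorem}

For comparison, suppose that every $\omega_i$ has relative variance at least
$1/B$. Standard IS$^2$ with $N$ particles per individual then has
$S\ge V(1+1/(BN))^n\ge Vn/(BN)$. Its computing time is at least $Vn^2/B$,
whatever $N$ is. This is of order $n^{2+d/2}$ with the prior as the proposal, and
of order $n^2$ with the posterior itself as the proposal.

Hence, for $d\le3$, screened draws from the prior cost the same order as standard
IS$^2$ with a perfect proposal. For $d\ge5$, the order $n^{d/2}$ cannot be
improved by any unbiased weighting of draws from the prior, because $S\ge V$ and
each draw costs at least one unit.

\section{Conclusions}
This article finds the cost of a poor proposal in IS$^2$ when the number of
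particles is chosen sequentially. The product of the cost of the mismatch and the
cost of the likelihood can always be reduced by a factor of order $(\log V)^2$,
until the overhead dominates. For diffuse proposals the reduction is a power of
$V$, and below dimension four the mismatch costs only a constant factor in
particles. The weighted draws stay independent, and the weights stay nonnegative
and exactly unbiased.

The lower bounds in Theorems~\ref{th:sharp} and~\ref{th:order} are for the
Gaussian model and for rules that treat the draws separately. They do not apply
to methods that adapt the proposal. For weights that are neither lognormal nor
covered by Assumption~\ref{ass:bounded}, we have the guarantee of
Theorem~\ref{th:sharp}(i) but not the order of $\CT^*(F)$ for each $F$. We have
not studied the size of the gain at moderate $V$ numerically.

\appendix
\section{Proofs}
Let $P_a$ be the law, when $\ell=a$, of everything that a sequential rule
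observes, including its random numbers. These laws are equivalent, because the
readings have positive densities and the rule stops almost surely. The letter $C$
denotes a constant that may change from line to line.

\begin{lemma}\label{lem:kl}
Suppose that Assumption~\ref{ass:gauss} holds.
\begin{itemize}
\item[(i)] For any sequential rule with $T(a)<\infty$,
$\KL(P_a\|P_b)=(b-a)^2T(a)/2$.
\item[(ii)] For any unbiased rule, $S\ge V$ and $S\ov T\ge1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
If the readings are $Y_j$, with precisions $t_j$, then
\[
\log\frac{dP_a}{dP_b}=(a-b)\sum_jt_j(Y_j-a)+\frac{(b-a)^2}2\,\tau .
\]
Under $P_a$, the partial sums form a martingale with second moments at most
$T(a)$. The sum therefore has mean zero, which gives (i).

For (ii), Jensen's inequality gives $S\ge V$. The second claim is a weak form of
the inequality of \cite{Wolfowitz}. Since
$\int(\sqrt{dP_b}-\sqrt{dP_a})^2\le\KL(P_a\|P_b)$, the Cauchy--Schwarz inequality
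gives
\[
|e^b-e^a|=\Big|\int W\,(dP_b-dP_a)\Big|
\le\big(\sqrt{m(a)}+\sqrt{m(b)}\big)\,|b-a|\sqrt{T(a)/2}.
\]
Letting $b\to a$ shows that $e^{2a}\le2m(a)T(a)$. Hence
$S\ov T\ge(\E_F\sqrt{mT})^2\ge(\E_Fw)^2/2=1/2$.
\end{proof}

The next inequality is the source of the sharp constant.

\begin{lemma}\label{lem:two}
There is a function $\eta$, with $\eta(\delta)\to0$ as $\delta\to0$, such that
under Assumption~\ref{ass:gauss} every unbiased rule satisfies
\[
(e^b-e^a)^2\le(1+\eta(\delta))\Big(m(b)+\frac{m(a)}\delta\Big)(1-e^{-x}),
\qquad x=\frac{(b-a)^2T(a)}2,
\]
whenever $a<b$, $T(a)<\infty$ and $0<\delta\le1/4$.
\end{lemma}

\begin{proof}
Let $L=dP_b/dP_a$ and $u=e^{-x}\in(0,1]$. By unbiasedness,
$e^b-e^a\le e^b-ue^a=\E_a\{W(L-u)\}$. The Cauchy--Schwarz inequality then gives
\[
(e^b-e^a)^2\le\E_a\{W^2(L+1/\delta)\}\;
\E_a\Big\{\frac{(L-u)^2}{L+1/\delta}\Big\}.
\]
The first factor is $m(b)+m(a)/\delta$. Put $h(L)=L-u-u\log(L/u)$. By
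Lemma~\ref{lem:kl}(i), $\E_a\log(L/u)=0$, so $\E_ah(L)=1-u$. It remains to show
that
\begin{equation}\label{eq:pointwise}
\frac{(L-u)^2}{L+1/\delta}\le(1+\eta(\delta))\,h(L).
\end{equation}
If $L\le1/(2\delta)$, then
\[
h(L)=\int_u^L\frac{s-u}s\,ds\ge\frac{(L-u)^2}{2\max(L,u)}\ge\delta(L-u)^2,
\]
which suffices. If $L>1/(2\delta)$, the left side of \eqref{eq:pointwise} is at
most $L-u$. With $s=L/u>1/(2\delta)$, we have $h(L)/(L-u)=1-(\log s)/(s-1)$. This
is bounded away from zero and tends to 1 uniformly as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
\emph{Upper bounds.} Consider Algorithm~\ref{alg:one} under \eqref{eq:gap}, as
$\Delta\to\infty$. All error terms below are uniform in $F$, and in $x$ over a
compact subset of $(0,\infty)$. Let $\rho(\ell)\ge\eps$ be the pass probability
of the screen, and let $T_1(\ell)\le1$ be its expected cost. The sums in
\eqref{eq:walk} are distributed as a Brownian motion with drift $\ell-\mu$,
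observed at the times $j/J$.

The variable $G$ has mean $r/\rho$ and variance $r(1-\rho)/\rho^2$, and
$\E(\wt w^2)=w^2e^{1/r}$. Hence
\[
m(\ell)=w^2e^{1/r}\Big(1+\frac{1-\rho(\ell)}r\Big)
\frac{\E_\ell(1/q)}{\rho(\ell)},
\]
which is continuous in $\ell$. If $\ell\ge\ell_1$, the drift is at least
$\Delta/2$. The Brownian motion then ever reaches $-x/\Delta$ with probability at
most $e^{-x}$, so $\rho(\ell)\ge1-e^{-x}$. Also
$\E_\ell(1/q)\le1+\Delta^4e^{-\Delta^2/8}$. If $\ell<\ell_1$, we use the bound
$m(\ell)\le2e\Delta^8w^2$. By \eqref{eq:gap},
\begin{equation}\label{eq:Supper}
S\le(1+o(1))\frac V{1-e^{-x}}.
\end{equation}

By Wald's identity, the repeated screens in Step~3 cost $rT_1/\rho$ on average.
Therefore
\[
T(\ell)=T_1+\rho+\rho\,\E_\ell(q)\Big(\frac{rT_1}\rho+r\Big)
\le T_1+\rho+2r\,\E_\ell(q).
\]
This is at most $2+2r$, so the draws with $\ell>\ell_0$ contribute
$O(\Delta^{-3})$ to $\ov T$. For $\ell\le\ell_0$, the drift is at most
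$-\Delta/2$. Gaussian tail bounds, applied to the sum in \eqref{eq:walk} at $j=J$
and to the reading in Step~2, show that $\rho(\ell)$ and $\E_\ell(q)$ are at most
$2\eps$ for large $\Delta$. So $T(\ell)\le T_1(\ell)+O(\Delta^{-3})$, and
$T_1(\ell)\le T_1(\ell_0)$ by coupling.

At $\ell_0$, a step of the walk is $-\zeta$ with $\zeta\sim\N(\Delta/(2J),1/J)$.
A normal law has decreasing mean residual life, so the mean overshoot of the
boundary is at most $\E(\zeta|\zeta>0)=O(\Delta^{-3/2})$. Wald's identity for the
walk without truncation gives
$(\Delta/2)T_1(\ell_0)\le x/\Delta+O(\Delta^{-3/2})$. Thus
$\ov T\le(2x+o(1))/\Delta^2$. With \eqref{eq:Supper},
\[
\CT\le(1+o(1))\,\frac V{\Delta^2}\cdot\frac{c\Delta^2+2x}{1-e^{-x}} .
\]
Restricting the infimum that defines $\Phi(\kappa)$ to $x\in[x_0,1/x_0]$ raises
it by a factor of at most $\max\{1+x_0,(1-e^{-1/x_0})^{-1}\}$, for every
$\kappa$. Letting $x_0\to0$ slowly, we obtain
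$\CT\le(1+o(1))V\Phi(c\Delta^2)/\Delta^2$ uniformly in $c$.

For (i), \eqref{eq:universal} gives $\Delta\sim\lambda$. For (ii), the tilted law
$w^2dF/V$ is $\N(3\lambda/2,\lambda)$. So \eqref{eq:gap} holds for large
$\lambda$ with $\ell_0=-\lambda/2+\lambda^{2/3}$ and
$\ell_1=3\lambda/2-\lambda^{2/3}$, and $\Delta\sim2\lambda$.

\emph{Lower bounds.} For (i), let $w=2V-1$ with probability $1/(4V-3)$ and
$w=1/2$ otherwise. This law has mean 1 and second moment $V$. Put
$I_0=\{-\log2\}$, $I_1=\{\log(2V-1)\}$ and $\Delta=\lambda$. For (ii), let $I_0$
and $I_1$ be the intervals of radius $\lambda^{2/3}$ about $-\lambda/2$ and
$3\lambda/2$, and put $\Delta=2\lambda$. In both cases $F(I_0)\to1$ and
$\E_F(w^2;\ell\in I_1)\sim V$. Moreover, $b-a\sim\Delta$ and $e^b\ge V$,
uniformly over $a\in I_0$ and $b\in I_1$, for large $V$.

Take any unbiased rule with $S$ and $\ov T$ finite. By Markov's inequality, the
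set $I_0\cap\{m\le\lambda S\}$ has probability $1-o(1)$. It therefore contains a
point $a$ with $T(a)\le(1+o(1))\ov T$. Since $\E_F(m;\ell\in I_1)\le S$, there is
also $b\in I_1$ with $m(b)\le(1+o(1))e^{2b}S/V$.

Apply Lemma~\ref{lem:two} with $\delta=1/\lambda$. We have
$m(a)/\delta\le\lambda^2S=o(e^{2b}S/V)$ and $e^a=o(e^b)$. So, with
$x=(b-a)^2T(a)/2$,
\[
S\,(1-e^{-x})\ge(1-o(1))V,\qquad \ov T\ge(1-o(1))\frac{2x}{\Delta^2}.
\]
The error terms depend on neither the rule nor $c$. Hence
$\CT\ge(1-o(1))V\Phi(c\Delta^2)/\Delta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stages}]
Given $\theta$, the output is distributed as $\wt w$ times a product of
independent factors, one for each stage. A factor equals 1 if there is no flag.
If there is a flag, it equals 32 with probability $1/32$ and 0 otherwise. Each
factor has mean 1, so $W$ is unbiased, and
\begin{equation}\label{eq:mstage}
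\E(W^2|\theta)\le C_0w^2\prod_{k=0}^K\{1+31\,\P(\text{flag at stage }k)\},
\end{equation}
where the probabilities are conditional on reaching the stage.

By Hoeffding's inequality, the median at stage $k$ is within $(2^k+D)/8$ of
$1+D$, except with probability $e^{-n_k/8}\le\eps_k$. When it is this accurate,
it is at least $\frac34\,2^k$ if $1+D\ge2^k$, and at most $\frac{13}{32}\,2^k$ if
$1+D\le2^{k-2}$. So a draw at level $j$ is flagged with probability at least
$1-\eps_k$ if $k\le j$, and with probability at most $\eps_k$ if $k\ge j+3$. By
\eqref{eq:eps}, $\sum_k\eps_k\le3/128<1/32$.

It follows from \eqref{eq:mstage} that
\[
\E(W^2|\theta)\le eC_0\,32^{j+3}w^2\le Cw^2(1+D)^5
=Cw\,e^{\ell^+}e^{-D}(1+D)^5\le CAVw .
\]
Averaging over $\theta$ gives the bound on the second moment.

For the cost, consider a draw at level $j$, and put $j'=\min(j,K)$. It survives
each stage $k\le j'$ with probability at most $\eps_k+1/32\le1/16$. It therefore
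reaches stage $k$ with probability at most $16^{-\max(j'-k,0)}$, and it reaches
Step~2 with probability at most $16^{-j'}$. Its expected cost is at most
\[
C_0\,4^{-j'}\Big(1+\sum_{k=0}^Kn_k4^{-|j'-k|}\Big).
\]
If $j\le K$, then \eqref{eq:eps} gives $n_k\le C\{\log(eH/H_j)+|j-k|\}$, and the
cost is at most $C4^{-j}\log(eH/H_j)$. If $j>K$, we use $n_k\le C(1+K-k)$, and
the cost is at most $C4^{-K}\le CH$. Averaging over the levels gives $C\HH$.
\end{proof}

The lower bound in Theorem~\ref{th:order} rests on the fact that one test cannot
be fast at many scales at once.

\begin{lemma}\label{lem:scales}
Suppose that Assumption~\ref{ass:gauss} holds. Let $\mathcal K$ be a set of
nonnegative integers, and let $2^{k-1}\le b-a_k\le2^{k+1}$ for $k\in\mathcal K$.
Suppose that a sequential test rejects with probability at most $1/16$ under $b$,
and with probability at least $15/16$ under each $a_k$. Let $\tau$ be its total
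precision, and put $\nu_k=4^k\E_{a_k}(\tau)$, assumed finite. Then
$\nu_k\ge1/100$, and $\sum_{k\in\mathcal K}e^{-5\nu_k}$ is bounded by an absolute
constant.
\end{lemma}

\begin{proof}
Put $t_k=4^{-k}/64$. The event $\{\text{reject},\ \tau\le t_k\}$ is determined by
the test stopped just before its total precision would exceed $t_k$. By
Lemma~\ref{lem:kl}(i) and Pinsker's inequality, the probabilities of this event
under $a_k$ and $b$ differ by at most $(b-a_k)\sqrt{t_k}/2\le1/8$. Hence
\[
P_{a_k}(\tau\le t_k)\le\tfrac1{16}+\tfrac18+\tfrac1{16}=\tfrac14,
\]
which gives $\nu_k\ge3/256>1/100$.

By Markov's inequality, the event $E_k=\{1/64<4^k\tau\le4\nu_k\}$ has
$P_{a_k}(E_k)\ge1/2$. The data processing inequality gives
\[
2\nu_k\ge\KL(P_{a_k}\|P_b)\ge\tfrac12\log\{1/P_b(E_k)\}-\log2,
\]
so $P_b(E_k)\ge e^{-4\nu_k}/4$. Fix an integer $j\ge1$. A value of $\tau$ lies in
at most $5+\log_4j\le5j$ of the events $E_k$ with $\nu_k\le j$. Summing their
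probabilities under $P_b$ shows that there are at most $20je^{4j}$ such $k$. Thus
$\sum_ke^{-5\nu_k}\le\sum_{j\ge1}20je^{4j}e^{-5(j-1)}<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:order}]
The upper bound follows from Proposition~\ref{prop:stages}. The second moment of
Algorithm~\ref{alg:stages} is continuous in $\ell$ because the flag probabilities
are.

For the lower bound, take an unbiased rule with $S$ and $\ov T$ finite. Constants
may now depend on $A$. Since $S\ge V$, it suffices to show that
$\HH\le CS\ov T/V$.

Because $\E_F(w^2;w<V/2)\le V/2$, we have $\E_F(w^2;w\ge V/2)\ge V/2$. So there is
$b\le\ell^+$ with
\[
e^b\ge V/2,\qquad m(b)\le2e^{2b}S/V .
\]
Its deficit is at most $\log(2A)$. Let $k_0\ge2$ be the least integer with
$2^{k_0-1}\ge1+\log(2A)$, and let $\mathcal K=\{k\ge k_0:F_k\ge1/V\}$. For
$k\in\mathcal K$, Markov's inequality provides a point $a_k$ at level $k$ with
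\[
m(a_k)\le\frac{3S}{F_k}\le\frac{12e^{2b}S}V,\qquad
F_k\,T(a_k)\le3\,\E_F(T;\text{ level }k).
\]
The choice of $k_0$ gives $2^{k-1}\le b-a_k\le2^{k+1}$. In particular,
$e^{a_k}\le e^b/4$.

Now run the rule $r=\lceil3072\,S/V\rceil$ times independently at the same draw,
and reject if the average output is below $e^b/2$. By Chebyshev's inequality,
this test errs with probability at most $192S/(rV)\le1/16$ under $b$ and under
each $a_k$. Lemma~\ref{lem:scales} applies with $\nu_k=4^krT(a_k)$, and
\[
\sum_{k\in\mathcal K}H_k\nu_k=r\sum_{k\in\mathcal K}F_k\,T(a_k)
\le3r\ov T\le CS\ov T/V .
\]

For $k\notin\mathcal K$, put $\nu_k=k+1$. These levels have $F_k\le C/V$. This is
clear for $k\ge k_0$. For $k<k_0$ it follows from Markov's inequality, because
$w\ge V\exp(-2^{k_0})$ at such levels. By Lemma~\ref{lem:kl}(ii),
\[
\sum_{k\notin\mathcal K}H_k\nu_k\le C/V\le2CS\ov T/V .
\]

We now have $\nu_k\ge1/100$ for all $k\ge0$, and $Z=\sum_{k\ge0}e^{-5\nu_k}\le C$.
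Gibbs' inequality, applied to the distributions $(H_k/H)$ and $(e^{-5\nu_k}/Z)$,
gives
\[
\HH\le\sum_kH_k(1+5\nu_k+\log Z)\le C\sum_kH_k\nu_k\le CS\ov T/V .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Take $\ell^+=\ell_{\max}$. By \eqref{eq:volume},
\[
\E_F(e^{-sD})=\int_0^\infty se^{-su}F(D\le u)\,du\asymp U^{-d/2},\qquad s=1,2 .
\]
Since $e^{\ell^+}=1/\E_F(e^{-D})$ and $V=e^{2\ell^+}\E_F(e^{-2D})$, both are of
order $U^{d/2}$. So Assumption~\ref{ass:bounded} holds, and it remains to find
the order of $V\HH$.

As a function of $(H_k)$, the quantity $\HH$ is homogeneous of degree one. It is
increasing in each $H_k$, because $\partial\HH/\partial H_k=\log(eH/H_k)>0$. The
upper inequality in \eqref{eq:volume} gives
\begin{equation}\label{eq:envelope}
VH_k\le C\,4^{-k}\min(2^k,U)^{d/2}.
\end{equation}
If $d<4$, the right side decays geometrically from $k=0$, so $V\HH\le C$. If
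$d>4$, it decays geometrically on both sides of $k=\log_2U$, so
$V\HH\le CU^{d/2-2}$. If $d=4$, it is constant for $k\le\log_2U$ and then decays
geometrically, so $V\HH\le C\log U\log\log U$.

Conversely, let $j_0\ge2$ be a large constant, and suppose that $2^{k+j_0}\le U$.
By \eqref{eq:volume},
\[
F_k+\dots+F_{k+j_0-1}\ge F(D\le2^{k+j_0-1})-F(D\le2^k)\ge(2^k/U)^{d/2}.
\]
So each block of $j_0$ consecutive levels in this range contains one at which
\eqref{eq:envelope} is attained up to a constant. Keep one such level in each of
a maximal family of disjoint blocks, and set the other $H_k$ to zero. By
monotonicity, this gives lower bounds of the same three orders.
Theorem~\ref{th:order} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:panel}]
We have $\ell_{\max}\le\ell^+\le\ell_{\max}+B$. The calculations of $V$ and $\HH$
in the preceding proof do not use Assumption~\ref{ass:gauss}. They show that
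$V\asymp n^{d/2}$ and that Assumption~\ref{ass:bounded} holds. Raising $\ell^+$
only lowers $F(D\le u)$, so \eqref{eq:envelope} and the resulting upper bounds on
$V\HH$ hold with $U=n$.

We verify Assumption~\ref{ass:coarse}, with $n^2$ particles as the unit of cost.
The final estimate costs one unit, and its relative second moment is at most
$(1+B^3/n)^n\le\exp(B^3)$. Next, $D\le B+2n\log B$, so
$H\ge(1+\sup D)^{-2}\ge1/(Cn^2)$ and $2^K\le Cn$. For $k\le K$, the estimate
\eqref{eq:Dhat} therefore uses $2s^2=O(n^24^{-k})$ particles.

For $u\ge0$ and $p\in[B^{-1},B]$,
\[
|\psi(u)-\log p|\le2B|u-p|,\qquad
\Big|\psi(u)-\log p-\frac{u-p}p\Big|\le6B^2(u-p)^2 .
\]
The first bound holds because $\psi$ is $2B$-Lipschitz. The second follows from
Taylor's theorem if $u\ge1/(2B)$. Otherwise it follows from the first, since then
$|u-p|\ge1/(2B)$. Hence $\psi(\wh p_{s,i})$ estimates $\log p_i$ with absolute
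bias and mean squared error both at most $C/s$.

The summands in \eqref{eq:Dhat} are i.i.d. Each has mean
$n^{-1}\sum_i\xi_i+O(1/s)$. By Assumption~\ref{ass:panel}(iii), each has second
moment at most $C\{(1+D)/n+1/s\}$. Since $n/s\le2^k/C_1$,
\[
\E(\wh D_k-D)^2\le C\Big\{\Big(\frac ns\Big)^2+\frac ns(1+D)\Big\}
\le\frac C{C_1}(2^k+D)^2,
\]
where $C$ depends only on $B$. For large $C_1$, Markov's inequality gives
Assumption~\ref{ass:coarse}(ii).

By Proposition~\ref{prop:stages}, the weights are nonnegative and unbiased, and
the computing time is at most $CV(1+n^2\HH)$. Substituting the bounds on $V$ and
$V\HH$ gives the result.
\end{proof}

\begin{thebibliography}{}

\bibitem[Agapiou et~al.(2017)]{Agapiou}
Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A.~M. (2017).
Importance sampling: intrinsic dimension and computational cost.
{\em Statistical Science}, 32:405--431.

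\bibitem[Chandrasekaran and Karp(2014)]{CK}
Chandrasekaran, K. and Karp, R. (2014).
Finding a most biased coin with fewest flips.
In {\em Conference on Learning Theory}.

\bibitem[Chen and Li(2016)]{ChenLi}
Chen, L. and Li, J. (2016).
Open problem: Best arm identification: almost instance-wise optimality and the
gap entropy conjecture. In {\em Conference on Learning Theory}.

\bibitem[Chen et~al.(2017)]{CLQ}
Chen, L., Li, J., and Qiao, M. (2017).
Towards instance optimal bounds for best arm identification.
In {\em Conference on Learning Theory}.

\bibitem[Chen and Ghahramani(2016)]{ChenG}
Chen, Y. and Ghahramani, Z. (2016).
Scalable discrete sampling as a multi-armed bandit problem.
In {\em International Conference on Machine Learning}.

\bibitem[Chopin et~al.(2013)]{Chopin}
Chopin, N., Jacob, P.~E., and Papaspiliopoulos, O. (2013).
SMC$^2$: an efficient algorithm for sequential analysis of state space models.
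{\em Journal of the Royal Statistical Society B}, 75:397--426.

\bibitem[Doucet et~al.(2015)]{Doucet}
Doucet, A., Pitt, M.~K., Deligiannidis, G., and Kohn, R. (2015).
Efficient implementation of Markov chain Monte Carlo when using an unbiased
likelihood estimator. {\em Biometrika}, 102:295--313.

\bibitem[Farrell(1964)]{Farrell}
Farrell, R.~H. (1964).
Asymptotic behavior of expected sample size in certain one sided tests.
{\em Annals of Mathematical Statistics}, 35:36--72.

\bibitem[Korattikara et~al.(2014)]{Korattikara}
Korattikara, A., Chen, Y., and Welling, M. (2014).
Austerity in MCMC land: cutting the Metropolis--Hastings budget.
In {\em International Conference on Machine Learning}.

\bibitem[Lai et~al.(2011)]{Lai}
Lai, L., Poor, H.~V., Xin, Y., and Georgiadis, G. (2011).
Quickest search over multiple sequences.
{\em IEEE Transactions on Information Theory}, 57:5375--5386.

\bibitem[Liu et~al.(1998)]{LCW}
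Liu, J.~S., Chen, R., and Wong, W.~H. (1998).
Rejection control and sequential importance sampling.
{\em Journal of the American Statistical Association}, 93:1022--1031.

\bibitem[Llorente et~al.(2022)]{Llorente}
Llorente, F., Martino, L., Read, J., and Delgado-G\'omez, D. (2022).
Optimality in noisy importance sampling. arXiv:2201.02432.

\bibitem[Naderiparizi et~al.(2019)]{Naderiparizi}
Naderiparizi, S., \'Scibior, A., Munk, A., et~al. (2019).
Amortized rejection sampling in universal probabilistic programming.
arXiv:1910.09056.

\bibitem[Pitt et~al.(2012)]{Pitt}
Pitt, M.~K., Silva, R.~S., Giordani, P., and Kohn, R. (2012).
On some properties of Markov chain Monte Carlo simulation methods based on the
particle filter. {\em Journal of Econometrics}, 171:134--151.

\bibitem[Prangle(2016)]{Prangle}
Prangle, D. (2016). Lazy ABC. {\em Statistics and Computing}, 26:171--185.

\bibitem[Prescott et~al.(2021)]{PWB}
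Prescott, T.~P., Warne, D.~J., and Baker, R.~E. (2021).
Efficient multifidelity likelihood-free Bayesian inference with adaptive
computational resource allocation. arXiv:2112.11971.

\bibitem[Tran et~al.(2013)]{TSPK}
Tran, M.-N., Scharth, M., Pitt, M.~K., and Kohn, R. (2013).
Importance sampling squared for Bayesian inference and model choice with
estimated likelihoods. arXiv:1309.3339, revised version.

\bibitem[Wald(1947)]{Wald}
Wald, A. (1947). {\em Sequential Analysis}. Wiley, New York.

\bibitem[Wolfowitz(1947)]{Wolfowitz}
Wolfowitz, J. (1947).
The efficiency of sequential estimates and Wald's equation for sequential
processes. {\em Annals of Mathematical Statistics}, 18:215--230.

\end{thebibliography}
\end{document}
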